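# Pay for the Dimension Once: Stochastic Optimization and Games via an Amortized Implicit Step

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic convex problem has two unavoidable costs. Locating a solution in dimension $d$ takes about $d$ gradient evaluations even without noise, and averaging out the noise takes many samples. For general noise, existing methods that are insensitive to conditioning pay the product of these costs. We determine when the product can be replaced by the sum. Suppose that the losses are $\lambda$-strongly convex, that the gradient variance **at the solution** is $\sigma^2$, and that each sample may be evaluated at most $m\ge2$ times. Then the optimal number of evaluations for reaching distance $\rho$ is
$$\tilde\Theta\Big(d+\Big(1+\frac dm\Big)\frac{\sigma^2}{\lambda^2\rho^2}\Big).$$
No smoothness is needed, and the size of the gradients enters only through a logarithm. This has two consequences. **First**, methods that evaluate every sample twice, such as corrected momentum, must pay the product. **Second**, a one-pass method that decides how long to keep each sample pays only the sum, with no logarithm on the statistical term. The same law holds for games and monotone variational inequalities, and it extends to finding approximately stationary points without strong convexity. Our main tool simulates a long sequence of implicit (proximal) steps while paying for the dimension only once.

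## 1 Introduction

Stochastic Convex Optimization (SCO) and its multi-player counterpart, the stochastic monotone variational inequality, cover regression, SVMs, stochastic programming and zero-sum games. Without noise, such problems are insensitive to conditioning. The center-of-gravity method needs no learning rate, and it solves them with $d$ gradient evaluations up to logarithmic factors.

Noise appears to destroy this property. The guarantees of SGD-type methods depend polynomially on a Lipschitz or smoothness constant, and there are two standard remedies. One can give every cut of a cutting-plane method its own large minibatch, or one can solve a proximal subproblem for every sample. If the statistical problem calls for $n$ samples, either remedy costs about $d\cdot n$ evaluations.

Dahan and Levy (2025) asked how closely stochastic optimization can resemble noiseless optimization. Their $\mu^2$-SGD evaluates each sample at two nearby points, which lets it keep its noiseless learning rate in the presence of noise. Its bounds remain polynomial in the smoothness constant, and they require small noise throughout the domain. This suggests a broader question: *how much of the effect of noise can be removed by re-evaluating samples at nearby points, and how many re-evaluations does this take?*

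**Focusing on the Noise at the Solution:** For strongly convex losses, the distance from the empirical minimizer to the solution is controlled by the gradient variance at the solution alone. We measure noise in the same way. Away from the solution, the samples may be steep, non-smooth and unlike each other.

**Contributions.** We design a procedure, Absorb, that imitates an implicit step on one sample. A single call can be expensive, but every iteration other than the last shrinks a localization measure that is shared by all samples. Hence the expensive calls have a small total cost. We call the resulting method Implicit Center of Gravity (ICG). Writing $\Lambda$ for a logarithm of the problem parameters, we prove the following.

- **For strongly convex losses and strongly monotone games:** ICG reaches distance $\rho$ with $O(\Lambda+\sigma^2/\lambda^2\rho^2)$ samples and $O(d\Lambda+\sigma^2/\lambda^2\rho^2)$ evaluations. With at most $m$ evaluations per sample, the statistical term grows by the factor $1+d\Lambda/m$ (Thm. 4.2). The assumption compares points only with the solution, so it also covers a class of non-convex objectives.
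- **For every reuse cap $m\ge2$:** these evaluation bounds are optimal up to the factor $\Lambda$ (Thm. 4.3).
- **For convex losses and monotone games:** a point close to an $\epsilon$-stationary point can be found with $\tilde O(d+(1+d/m)\sigma^2/\epsilon^2)$ evaluations. This is again optimal up to logarithms (Thm. 5.2).

These are oracle complexity results. Like the classical center-of-gravity method, ICG computes moments of log-concave measures, and we do not count that work or optimize constants.

**Related Work:** Implicit SGD is known to be stable and to depend on the noise at the solution (Asi and Duchi, 2019), also for monotone inclusions (Sadiev et al., 2024). These analyses count a proximal step as one operation. Explicit methods such as stochastic extragradient (Mishchenko et al., 2020; Gorbunov et al., 2022) depend polynomially on the Lipschitz constant of the operator. So do the near-optimal methods for stationarity (Chen and Luo, 2024; Ji et al., 2026; Lee and Kim, 2026). Foster et al. (2019) obtain logarithmic dependence for the *sample* complexity of convex stationarity by solving empirical problems exactly.

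Stochastic cutting-plane methods were studied by Gladin and Zainullina (2021) and by Sidford and Zhang (2023). The closest work is that of Marsden et al. (2025). For excess loss $\epsilon$ under a uniform variance bound they give $\tilde O(d+d\sigma^2D^2/\epsilon^2)$ evaluations, and they obtain an additive bound for isotropic noise. They ask whether additivity holds for general noise. Their oracle uses each sample once, and we do not settle the question in that model.

Our construction uses several older ideas. These are centroid cuts (Levin, 1965; Newman, 1965), prediction with the mean of exponential weights (Hazan et al., 2007; van der Hoeven et al., 2018), maxima of linearizations (Kelley, 1960), and the extragradient probe (Korpelevich, 1976). Spending the weight of one sample in many small updates appears in Karampatziakis and Langford (2011). Section 5 uses the recursive regularization of Allen-Zhu (2018).

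## 2 Setting

Let $\mathcal K\subset\mathbb R^d$ be a compact convex set with nonempty interior. Each sample $z\sim\mathcal D$ defines a vector field $g(\cdot;z):\mathcal K\to\mathbb R^d$, whose mean is $\bar g(x):=\mathbf E\,g(x;z)$. In SCO, $g(x;z)$ is a subgradient of the loss $f(\cdot;z)$. In a zero-sum game it is $(\nabla_1f,-\nabla_2f)$.

An algorithm sees its i.i.d. samples only through *evaluations*. It names a point $x\in\mathcal K$ and a new or old sample $z$, and it receives $g(x;z)$. It has *reuse cap* $m$ if it evaluates no sample more than $m$ times, where $m=\infty$ is allowed. SGD has cap 1. STORM (Cutkosky and Orabona, 2019) and $\mu^2$-SGD have cap 2. All objects are assumed measurable.

A *$\sigma$-noise at $p$* is a random function $N(\cdot;z):\mathcal K\to\mathbb R$ such that $N(p;z)=0$, $\mathbf E N(x;z)=0$ for every $x$, and $N(\cdot;z)$ is $\zeta(z)$-Lipschitz with $\mathbf E\zeta^2\le\sigma^2$.

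**Assumptions.** The first two assumptions hold throughout, and their constants appear only inside logarithms in our evaluation bounds.

**Bounded Diameter:** $\|x-y\|\le D$ for all $x,y\in\mathcal K$.

**Bounded Magnitude:** $G(z):=\sup_{x\in\mathcal K}\|g(x;z)\|$ satisfies $\mathbf E\,G(z)\le G$.

**One-Point Strong Monotonicity:** There are $x^*\in\mathcal K$, $\lambda>0$ and a $\sigma$-noise $N$ at $x^*$ such that, almost surely,
$$g(x;z)\cdot(x-x^*)\ge\lambda\|x-x^*\|^2-N(x;z),\qquad\forall x\in\mathcal K.\tag{1}$$

Condition (1) holds in two basic situations.

*Strongly convex samples.* Let each $f(\cdot;z)$ be $\lambda$-strongly convex. Let $v(z)\in\partial f(x^*;z)$ be subgradients that certify optimality, meaning that $\mathbf Ev\cdot(x-x^*)\ge0$ on $\mathcal K$. Then (1) holds with $N(x;z)=-(v(z)-\mathbf Ev)\cdot(x-x^*)$ and $\sigma^2=\mathbf E\|v-\mathbf Ev\|^2$. The same applies to strongly monotone operators.

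*Non-convex samples with smooth noise.* Suppose that $\bar g(x)\cdot(x-x^*)\ge\lambda\|x-x^*\|^2$, which does not require convexity. Suppose also that $\xi(\cdot;z):=g(\cdot;z)-\bar g$ is $L_\xi(z)$-Lipschitz. Then $N(x;z)=-\xi(x;z)\cdot(x-x^*)$ has Lipschitz constant at most $\|\xi(x^*;z)\|+2DL_\xi(z)$. So (1) holds with
$$\sigma=(\mathbf E\|\xi(x^*;z)\|^2)^{1/2}+2D(\mathbf EL_\xi^2)^{1/2}.\tag{2}$$
This is the analogue of the parameter $\tilde\sigma$ of Dahan and Levy, whose smoothness variance is the weaker, pairwise version of $\mathbf EL_\xi^2$.

**Notation:** Norms are Euclidean. For a probability measure $\nu$ on $\mathcal K$, we write $c(\nu)$ for its mean and $\Sigma(\nu)$ for its covariance. We call $\nu$ *$\kappa$-strongly log-concave* if its density on $\mathcal K$ is $e^{-V}$, where $V$ is continuous and $V-\frac\kappa2\|\cdot\|^2$ is convex. Given a field $g$, the *cut at $x$* is the affine function $q_x(u):=g(x)\cdot(u-x)$.

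## 3 Localization Mechanisms

We recall two mechanisms that remove polynomial dependence on conditioning. Sec. 4 combines them.

### 3.1 Mechanism I: Center of Gravity

This mechanism maintains a log-concave measure, queries its mean $x$, and removes mass from the region where $q_x$ is positive. It rests on the following standard facts (see App. A).

**Lemma 3.1.** *Let $\nu$ be $\kappa$-strongly log-concave, with mean $c$ and covariance $\Sigma$.*

1. *For every continuous concave $\varphi$, $\ \nu(\varphi\ge\mathbf E_\nu\varphi)\ge1/e$.*
2. *If $\|\Sigma^{-1/2}(y-c)\|\le1/10$, then $y\in\mathcal K$, and $\nu(Y\ge Y(y))\ge1/4$ for every affine $Y$.*
3. *If $X$ is affine with mean 0 and variance 1, then $\nu(|X|>t)\le e^{1-t}$.*
4. *We have $\Sigma\preceq I/\kappa$, and $\mathbf E_\nu e^{v\cdot(u-c)}\le e^{\|v\|^2/2\kappa}$ for every $v$. Also, $\mathrm{KL}(\mu\|\nu)\ge\frac\kappa2\|c(\mu)-c\|^2$ for every $\mu$.*

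A cut from a single sample may remove the solution. This is why stochastic cutting-plane methods use a minibatch for every cut.

### 3.2 Mechanism II: Implicit Steps

An implicit step from $c$ solves $x=c-(\eta/\kappa)g(x;z)$. For every $u$, its solution satisfies
$$\tfrac\kappa2\|x-u\|^2=\tfrac\kappa2\|c-u\|^2+\eta\,q_x(u)-\tfrac\kappa2\|x-c\|^2.\tag{3}$$
Two features of (3) make it robust to noise. The weight $\eta$ does not depend on the sample, so $\eta N(c;z)$ has mean zero. The negative term pays for the difference between $N(x;z)$ and $N(c;z)$. The drawback is that computing $x$ is itself a $d$-dimensional problem.

## 4 Our Approach: An Amortized Implicit Step

Alg. 1 obtains a version of (3) in which relative entropy replaces squared distance. For a function $\ell$, write $Z(\ell):=\mathbf E_\nu e^{-\ell}$ and $d\nu_\ell:=e^{-\ell}d\nu/Z(\ell)$.

> **Algorithm 1: Absorb$(\nu,g,\eta,m)$**
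>
> **Initialize:** $\ell\equiv0$ and $\theta=0$.
>
> **While** $\theta<\eta$ and fewer than $\lfloor m/2\rfloor$ iterations have been made:
>
> 1. Set $x=c(\nu_\ell)$ and $\Sigma=\Sigma(\nu_\ell)$, and evaluate $g(x)$.
> 2. **Catch-up step:** if $\mathbf E_{\nu_\ell}\ell<-1$, set $\ell\leftarrow\max\{\ell,\theta q_x\}$.
> 3. **Paired step:** otherwise set (with $1/0=\infty$)
> $$W=\sqrt{g(x)^\top\Sigma g(x)},\qquad a=\min\Big\{\frac1{240W},\ \eta-\theta\Big\},\qquad y=x-24a\,\Sigma g(x).$$
> Evaluate $g(y)$, and set $\ell\leftarrow\ell+a\max\{q_x,q_y\}$ and $\theta\leftarrow\theta+a$.
>
> **Output:** $\nu^+=\nu_\ell$ and $\theta$.

**Paired steps** spend the weight of the sample. A single linear loss through the mean would increase $Z$, whereas the maximum of the two cuts decreases it, whatever $g(y)$ is. A steep sample takes many steps, but each step makes progress.

**Catch-up steps** ensure that a long move is matched by a decrease of $\log Z$ that is quadratic in its length, as in (3).

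We say that a call is *complete* if it returns $\theta=\eta$. Fix the constants $\gamma:=1/19200$ and $C_0:=24/\gamma$.

**Theorem 4.1.** *Let $\nu$ be $\kappa$-strongly log-concave, let $g$ be any bounded field, and let $\eta>0$ and $m\in\{2,3,\dots,\infty\}$. Then Alg. 1 terminates and $\nu^+$ is $\kappa$-strongly log-concave. Let $Q$ be the set of queried points, and let $S:=-\log Z(\ell)$ for the final $\ell$. Then $Q\subset\mathcal K$, $S\ge0$, and:*

1. *For every $\mu$, $\quad\mathrm{KL}(\mu\|\nu^+)\le\mathrm{KL}(\mu\|\nu)+\theta\,\mathbf E_{u\sim\mu}\max_{x\in Q}q_x(u)-S$.*
2. *A complete call makes at most $1+S/\gamma$ iterations. An incomplete call makes $\lfloor m/2\rfloor\le S/\gamma$ iterations.*
3. *Every $x\in Q$ satisfies $\kappa\|x-c(\nu)\|^2\le C_0S$.*

Thus the single quantity $S$ pays for both the movement and the extra evaluations, and Part 1 telescopes across samples.

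Alg. 2 applies Absorb to one sample after another. It exploits (1) by gradually increasing $\kappa$. Let $\beta:=1/(48C_0)$.

> **Algorithm 2: ICG**
>
> **Input:** $\lambda$, accuracy $\rho$, integer $n\ge1$, scale $M$, cap $m$, and $x_0\in\mathcal K$.
>
> **Initialize:** $\kappa=1/D^2$, $\ \bar\kappa=M/\rho^2$, and $\nu\propto e^{-\kappa\|u-x_0\|^2/2}$ on $\mathcal K$.
>
> **While** $\kappa<\bar\kappa$:
>
> 1. Set $c=c(\nu)$, $\ h=\min\{\beta\sqrt\kappa,\sqrt{\bar\kappa}/n\}$, $\ \kappa^+=(\sqrt\kappa+h)^2$ and $\eta=4(\kappa^+-\kappa)/\lambda$.
> 2. Draw a fresh $z$, and set $(\nu,\theta)\leftarrow\text{Absorb}(\nu,g(\cdot;z),\eta,m)$.
> 3. If $\theta=\eta$, multiply $\nu$ by $e^{-(\kappa^+-\kappa)\|u-c\|^2/2}$, normalize it, and set $\kappa\leftarrow\kappa^+$.
>
> **Output:** $\hat x=c(\nu)$.

**Theorem 4.2 (ICG Guarantees).** *There are absolute constants $C_1,C_2$ such that the following holds. Assume (1), let $0<\rho\le D$ and $m\ge2$, and set $\Lambda:=\log\big(2d(D+G/\lambda)/\rho\big)$. If*
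$$M\ge C_1d\Lambda\qquad\text{and}\qquad n\ge C_2\Big(1+\frac Mm\Big)\frac{\sigma^2}{\lambda^2\rho^2},$$
*then Alg. 2 ensures $\mathbf E\|\hat x-x^*\|^2\le\rho^2$ and makes at most $2n+O(M)$ evaluations in expectation. For the smallest admissible $M$ and $n$, this is*
$$O\Big(d\Lambda+\Big(1+\frac{d\Lambda}m\Big)\frac{\sigma^2}{\lambda^2\rho^2}\Big).$$
*If $m=\infty$, the algorithm draws at most $n+O(\Lambda+\log M)$ samples.*

The proof is in App. B.

**Stability of ICG.** Take $m=\infty$. The scale $M$ acts as a learning rate, since after the initial geometric phase the weights $\eta$ scale with it. The choice $M=C_1d\Lambda$ is valid at every noise level. With it, ICG makes two evaluations per sample, as $\mu^2$-SGD does, plus an expected $O(d\Lambda)$ over the whole run. Moreover, every $M\in[C_1d\Lambda,n]$ gives the same accuracy guarantee with $O(n)$ evaluations. A larger $M$ affects only the bound on the cost.

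### 4.1 Necessity of Reuse

When $n\gg d\Lambda$, ICG averages about two evaluations per sample. One might hope to use exactly two on every sample. The next theorem, proved in App. C, rules this out and matches Thm. 4.2 for every cap.

**Theorem 4.3.** *For all $d\ge1$, $\lambda,\rho>0$ and $\sigma\ge0$, there is a family of problems with $\lambda$-strongly convex losses that satisfy (1), with $D=32\rho$ and $G\le24\lambda\rho\sqrt d$, such that the following holds. Suppose that a randomized algorithm with reuse cap $m$ ensures $\mathbf P(\|\hat x-x^*\|\le2\rho)\ge3/4$ on every problem in the family. Then on one of them its expected number of evaluations is*
$$\Omega\Big(d+\Big(1+\frac dm\Big)\frac{\sigma^2}{\lambda^2\rho^2}\Big).$$

By Markov's inequality, the theorem applies whenever $\mathbf E\|\hat x-x^*\|^2\le\rho^2$. On this family $\Lambda=O(\log2d)$.

**Comment:** The hard problems have larger variance away from the solution. The theorem therefore concerns noise measured at the solution, and it does not apply under a uniform variance bound of $\sigma^2$.

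### 4.2 Proof of Thm. 4.1

*Proof.* Both kinds of step keep $\ell$ convex, so every $\nu_\ell$ is $\kappa$-strongly log-concave. Both also preserve the inequality
$$\ell\le\theta\max_{x\in Q}q_x,\tag{4}$$
where $Q$ contains the points queried so far. Since $\mathrm{KL}(\mu\|\nu_\ell)=\mathrm{KL}(\mu\|\nu)+\mathbf E_\mu\ell+\log Z(\ell)$, Part 1 follows.

**Paired steps.** Let $\tau:=aW\le1/240$. If $W=0$, then $g(x)=0$ and $y=x$, and the call completes without changing $\ell$. Otherwise $X:=q_x/W$ has mean 0 and variance 1 under $\nu_\ell$.

We have $\|\Sigma^{-1/2}(y-x)\|=24\tau\le1/10$, and the affine function $q_y-q_x$ equals $24\tau W$ at $y$. By Lemma 3.1(2), $y\in\mathcal K$ and the event $E:=\{q_y-q_x\ge24\tau W\}$ has $\nu_\ell(E)\ge1/4$. Moreover,
$$a\max\{q_x,q_y\}\ge\tau\,(X+24\tau\mathbf 1_E).$$
By Lemma 3.1(3), $|X+24\tau\mathbf 1_E|$ is stochastically dominated by $U=1.1+\mathrm{Exp}(1)$. Direct integration gives $\mathbf EU^2e^{U/240}\le6$. Using $e^{-t}\le1-t+\frac12t^2e^{|t|}$, we obtain
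$$\frac{Z(\ell_{\rm new})}{Z(\ell)}\le1-6\tau^2+3\tau^2\le e^{-3\tau^2}.\tag{5}$$
Unless this step completes the call, $\tau=1/240$ and so $3\tau^2=\gamma$.

**Catch-up steps.** The function $\varphi:=\theta q_x-\ell$ is concave, and its mean under $\nu_\ell$ exceeds 1. By Lemma 3.1(1),
$$\frac{Z(\ell_{\rm new})}{Z(\ell)}=\mathbf E_{\nu_\ell}e^{-\max\{\varphi,0\}}\le1-e^{-1}(1-e^{-1})\le e^{-\gamma}.$$

Thus $Z$ starts at 1 and never increases, and each iteration other than a completing one lowers $\log Z$ by at least $\gamma$. By (4), $\log Z\ge-\eta D\sup\|g\|$. This proves termination and Part 2.

**Movement.** Let $c=c(\nu)$. Consider a paired step that starts from $\ell$ and queries $x$ and $y$. Since it is not a catch-up step,
$$\mathrm{KL}(\nu_\ell\|\nu)=-\mathbf E_{\nu_\ell}\ell-\log Z(\ell)\le1+S.$$
Lemma 3.1(4) gives $\sqrt\kappa\|x-c\|\le\sqrt{2(1+S)}$ and $\sqrt\kappa\|y-x\|\le24\tau\le1/10$.

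Now consider a catch-up step that starts from $\ell'$ and queries $x'$. The first iteration is always paired, so there is a most recent paired step. Let $\ell,x,\tau,X$ refer to it. Then $\ell'\ge\ell+\tau X$, and hence $d\nu_{\ell'}/d\nu_\ell\le e^{S}e^{-\tau X}$. By the Jensen and Cauchy–Schwarz inequalities and Lemma 3.1(3,4), every $v$ satisfies
$$e^{v\cdot(x'-x)}\le e^S\big(\mathbf E_{\nu_\ell}e^{-2\tau X}\big)^{1/2}\big(\mathbf E_{\nu_\ell}e^{2v\cdot(u-x)}\big)^{1/2}\le e^{S+1+\|v\|^2/\kappa}.$$
Taking $v=\kappa(x'-x)/2$ gives $\sqrt\kappa\|x'-x\|\le2\sqrt{1+S}$.

Hence every query lies within squared distance $12(1+S)/\kappa$ of $c$. If there are at least two iterations, then $S\ge\gamma$, and so $12(1+S)\le C_0S$. If there is only one, then $x=c$, and (5) gives $\kappa\|y-c\|^2\le576\tau^2\le192S$. This proves Part 3. ∎

## 5 Monotone Version: Recursive ICG

We now drop strong monotonicity. Assume that $\bar g$ is monotone, that is, $(\bar g(x)-\bar g(y))\cdot(x-y)\ge0$ on $\mathcal K$. To treat constraints and non-smooth problems together, define
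$$\mathcal A:=\{(p,w)\in\mathcal K\times\mathbb R^d:\ (\bar g(x)-w)\cdot(x-p)\ge0\ \ \forall x\in\mathcal K\}.$$
We call $p$ *$\epsilon$-stationary* if $(p,w)\in\mathcal A$ for some $\|w\|\le\epsilon$. If $\bar g$ is continuous and $p$ is an interior point, this means that $\|\bar g(p)\|\le\epsilon$. For a convex objective $f$, integrating along segments shows that $(p,w)\in\mathcal A$ exactly when $w$ is a subgradient at $p$ of the restriction of $f$ to $\mathcal K$.

We again restrict the noise only at near-solutions.

**Local Noise:** For every $(p,w)\in\mathcal A$ with $\|w\|\le\epsilon$, there is a $\sigma$-noise $N$ at $p$ such that, almost surely,
$$(g(x;z)-w)\cdot(x-p)\ge-N(x;z),\qquad\forall x\in\mathcal K.\tag{6}$$

**Lemma 5.1.** *Condition (6) holds in each of the following cases.*

1. *The samples $g(\cdot;z)$ are monotone and continuous, with variance at most $\sigma^2$ at every $\epsilon$-stationary point.*
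2. *The samples are monotone, possibly discontinuous, with variance at most $\sigma^2$ at every point.*
3. *The noise is Lipschitz, and the right side of (2) is at most $\sigma$ with any $\epsilon$-stationary point in place of $x^*$.*

> **Algorithm 3: Recursive ICG**
>
> **Initialize:** $y_0\in\mathcal K$, $\ J=\lceil\log_2(2D/\rho)\rceil$, and $\lambda_j=2^j\epsilon/(2D)$.
>
> **For** $j=0,\dots,J-1$: run Alg. 2 on the field
> $$g(x;z)+\sum_{i\le j}\lambda_i(x-y_i),$$
> with parameter $\bar\lambda_j:=\sum_{i\le j}\lambda_i$, accuracy $\rho_j:=\epsilon/(20J\lambda_{j+1})$, and the smallest $M$ and $n$ allowed by Thm. 4.2. Call the result $y_{j+1}$.
>
> **Output:** $y_J$.

**Theorem 5.2 (Recursive ICG).** *Let $\bar g$ be monotone and assume (6). Let $0<\rho\le D$ and $m\ge2$, and set $\mathcal L:=\log\big(2d(D/\rho+G/\epsilon)\big)$. With probability at least $4/5$, Alg. 3 returns a point within distance $\rho$ of an $\epsilon$-stationary point after*
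$$O\Big(d\mathcal L^2+\mathcal L^3\Big(1+\frac{d\mathcal L}m\Big)\frac{\sigma^2}{\epsilon^2}\Big)$$
*evaluations. Conversely, for $\rho=D/32$ and $G=24\epsilon\sqrt d$, every algorithm with cap $m$ and this success guarantee needs $\Omega(d+(1+d/m)\sigma^2/\epsilon^2)$ expected evaluations in the worst case.*

Both results are proved in App. D.

**Consequences.** The proximity $\rho$ enters only through $\mathcal L$, so it can be taken very small. With $\rho=\min\{D,\epsilon D/G\}$, the output satisfies
$$\sup_{x\in\mathcal K}\bar g(x)\cdot(y_J-x)\le2\epsilon D.$$
In SCO its excess loss is at most $2\epsilon D$. In a convex–concave game on a product domain, the subgradient inequality for each player bounds the duality gap by $O(\epsilon D)$. Hence non-smooth games with convex–concave samples and variance $\sigma^2$ can be solved to gap $\Delta$ with $\tilde O(d+\sigma^2D^2/\Delta^2)$ evaluations.

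## 6 Conclusion

We showed that the work of many implicit steps can be shared through one localization measure. For convex problems and monotone games, the number of evaluations then becomes, up to logarithms, the noiseless cost plus the cost of estimating one gradient near the solution. We also determined how this degrades when sample reuse is capped. It remains open whether an explicit method with $O(d^2)$ arithmetic per evaluation achieves the same bounds, and which logarithmic factors in Thm. 5.2 are necessary.

## A Proof of Lemma 3.1

We use two published facts. First, a real log-concave variable with mean 0 and variance 1 has density at most 1 and satisfies $\mathbf P(|X|>t)\le e^{1-t}$ (Lovász and Vempala, 2007, Sec. 5). This gives Part 3. Second, a $\kappa$-strongly log-concave measure has covariance at most $I/\kappa$ (Brascamp and Lieb, 1976).

**Part 1** is a form of Grünbaum's inequality. Since $\nu$ is log-concave and $\varphi$ is concave, $H(t):=\nu(\varphi\ge t)$ is log-concave. Also $\nu(H(\varphi)\le s)\le s$ for all $s\in[0,1]$. Jensen's inequality gives $\log H(\mathbf E\varphi)\ge\mathbf E\log H(\varphi)\ge-1$.

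**Part 2.** The probability bound is trivial for constant $Y$. Otherwise $Y(y)$ exceeds $\mathbf EY$ by at most a tenth of a standard deviation. Part 1 and the density bound give $\nu(Y\ge Y(y))\ge1/e-1/10\ge1/4$. Hence no affine function strictly separates $y$ from $\mathcal K$, and so $y\in\mathcal K$.

**Part 4.** The Hessian of $v\mapsto\log\mathbf E_\nu e^{v\cdot(u-c)}$ is the covariance of a linear tilt of $\nu$, so it is at most $I/\kappa$. This function and its gradient vanish at 0, which gives the moment bound. By the variational formula for relative entropy,
$$\mathrm{KL}(\mu\|\nu)\ge v\cdot(c(\mu)-c)-\|v\|^2/2\kappa.$$
Take $v=\kappa(c(\mu)-c)$. ∎

## B Proof of Thm. 4.2

By induction, $\nu$ is $\kappa$-strongly log-concave at the start of each round. Set
$$\omega:=\frac{\gamma}{16\,\big(1+\bar\kappa D(D+G/\lambda)\big)}.$$
Let $\mu$ be uniform on $(1-\omega)x^*+\omega\mathcal K$, whose points lie within $\omega D$ of $x^*$. We track the potential $\Phi:=\mathrm{KL}(\mu\|\nu)\ge0$.

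Initially $\Phi\le d\log(1/\omega)+1/2$. Since $\log(1/\omega)\le\log(32/\gamma)+2\Lambda+\log(M/d)$ and $\Lambda\ge\log2$, a large enough $C_1$ ensures
$$\Phi_{\rm init}+1\le M/16.\tag{7}$$
In every round,
$$\eta\le12h\sqrt\kappa/\lambda,\qquad\text{and hence}\qquad\eta\lambda\le\kappa/(4C_0).\tag{8}$$

**Part 1: One Round.** Let $R:=\|c-x^*\|$ and $r:=\max_{x\in Q}\|x-c\|$. For $x\in Q$ we have $\|x-x^*\|^2\ge R^2/2-r^2$. So (1) gives, for every $u$ in the support of $\mu$,
$$q_x(u)\le-\lambda R^2/2+\lambda r^2+N(c;z)+\zeta r+G(z)\omega D.$$
The Gaussian factor is applied only when $\theta=\eta$. Its normalizer is at most 1, so it increases $\Phi$ by at most
$$\tfrac{\eta\lambda}8\,\mathbf E_\mu\|u-c\|^2\le\tfrac{\eta\lambda}4(R^2+\omega^2D^2).$$
By Thm. 4.1(3) and (8),
$$\eta\lambda r^2\le\frac S4,\qquad\eta\zeta r\le\frac S4+\frac{C_0\eta^2\zeta^2}\kappa\le\frac S4+\frac{144C_0h^2\zeta^2}{\lambda^2}.$$
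Let $\mathbf E'$ denote expectation conditioned on the earlier rounds. Combining these bounds with Thm. 4.1(1) and the definition of $\omega$ yields
$$\mathbf E'[\Phi_{\rm new}-\Phi]\le-\tfrac12\mathbf E'S+\mathbf E'\big[\theta\,(N(c;z)-\lambda R^2/4)\big]+B,\tag{9}$$
where
$$B:=\frac{144C_0h^2\sigma^2}{\lambda^2}+\frac\gamma{16}\cdot\frac{\eta\lambda}{\bar\kappa}.$$
All terms are integrable, because $S\le\eta DG(z)$.

**Part 2: The Bias of Incomplete Calls.** Let $P$ be the conditional probability that $\theta<\eta$. We claim that
$$\mathbf E'\big[\theta\,(N(c;z)-\lambda R^2/4)\big]\le2P\eta\sigma^2/\lambda.\tag{10}$$
Recall that $|N(c;z)|\le\zeta R$. If $P\ge1/2$, the claim follows from $\zeta R-\lambda R^2/4\le\zeta^2/\lambda$.

If $P<1/2$, then $\mathbf E'\theta\ge\eta/2$. Since $\mathbf E'N(c;z)=0$, the Cauchy–Schwarz inequality gives
$$\mathbf E'[\theta N(c;z)]=-\mathbf E'[(\eta-\theta)N(c;z)]\le\eta R\sigma\sqrt P.$$
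The left side of (10) is then at most $\eta(R\sigma\sqrt P-\lambda R^2/8)\le2P\eta\sigma^2/\lambda$.

Next, let $k:=\lfloor m/2\rfloor\ge m/3$. By (8), $h\le\sqrt{\bar\kappa}/n$ and $\kappa<\bar\kappa$, a large enough $C_2$ ensures
$$\frac{2\eta\sigma^2}\lambda+B\le\frac{168C_0M\sigma^2}{n\lambda^2\rho^2}+\frac\gamma{16}\le\frac{\gamma k}4.$$
If $m$ is finite, Thm. 4.1(2) gives $\mathbf E'S\ge P\gamma k$. If $m=\infty$, then $P=0$. In both cases (9) and (10) imply
$$\mathbf E'[\Phi_{\rm new}-\Phi]\le-\tfrac14\mathbf E'S+(1-P)B.\tag{11}$$

**Part 3: Summing.** The term $(1-P)B$ is the conditional mean of a charge $B$ that is incurred only in complete rounds. The parameters of the complete rounds form a deterministic sequence, which ends with $\kappa\le2\bar\kappa$. Along it, $\sum h^2\le2\bar\kappa/n$ and $\sum\eta\lambda\le8\bar\kappa$. So, for large enough $C_2$, the total charge is at most
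$$\frac{288C_0M\sigma^2}{n\lambda^2\rho^2}+1\le\frac M{16}+1.$$
Sum (11) over the first $t$ rounds, stopping at termination, and use (7). For every $t$,
$$\mathbf E\Phi_t+\tfrac14\mathbf E\sum_{i\le t}S_i\le M/8.\tag{12}$$
Each incomplete round has $S\ge\gamma$, so the algorithm terminates almost surely. By Fatou's lemma, (12) also holds at termination.

At that time $\kappa\ge\bar\kappa$. Lemma 3.1(4) gives
$$\mathbf E\|\hat x-x^*\|^2\le\frac{4\,\mathbf E\Phi}{\bar\kappa}+2\omega^2D^2\le\frac{\rho^2}2+\frac{\rho^2}{8M}\le\rho^2.$$

**Part 4: Cost.** At most $n$ complete rounds have $h=\sqrt{\bar\kappa}/n$. Each of the others multiplies $\sqrt\kappa$ by $1+\beta$, so there are $O(\Lambda+\log M)$ of them. If $m=\infty$, all rounds are complete, which gives the bound on the number of samples. By Thm. 4.1(2) and (12), the expected number of evaluations is at most
$$2n+O(\Lambda+\log M)+\frac2\gamma\,\mathbf E\sum_iS_i\le2n+O(M).\qquad∎$$

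## C Proof of Thm. 4.3

We combine a hidden-sign function (Nemirovski and Yudin, 1983; Braun et al., 2017) with a rarely informative sample, as in Arjevani et al. (2023).

**Part 1: The Family.** Let $\mathcal K$ be the ball of radius $16\rho$ around 0. Set $a=8\rho/\sqrt d$ and $\pi=\min\{1,(10\lambda\rho/\sigma)^2\}$, with $\pi=1$ if $\sigma=0$. For $v\in\{\pm1\}^d$ and $z\sim\mathrm{Bernoulli}(\pi)$, define
$$H_v(x):=\lambda ad\cdot\max\Big\{0,\ \max_i(a-v_ix_i)\Big\},\qquad f(x;z):=\frac\lambda2\|x\|^2+\frac z\pi H_v(x).$$
The field is $g(x;z)=\lambda x+(z/\pi)s(x)$, where $s(x)\in\partial H_v(x)$ is specified in Part 2. Thus $\mathbf EG(z)\le16\lambda\rho+8\lambda\rho\sqrt d$. Since $-\lambda av\in\partial H_v(av)$, the population minimizer is $x^*=av$, and $\|x^*\|=8\rho$.

Let $(p,w)\in\mathcal A$ with $\|w\|\le\lambda\rho$. Strong convexity gives $\|p-x^*\|\le\rho$. Hence $p$ is an interior point, and $w=\lambda p+s$ for some $s\in\partial H_v(p)$ with $\|s\|\le10\lambda\rho$. By monotonicity of $\partial H_v$,
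$$(g(x;z)-w)\cdot(x-p)\ge\lambda\|x-p\|^2+(z/\pi-1)\,s\cdot(x-p).$$
The last term is a $\sigma$-noise at $p$, because $(1/\pi-1)\|s\|^2\le\sigma^2$. Taking $(p,w)=(x^*,0)$ proves (1). We have also proved (6) with $\epsilon=\lambda\rho$.

**Part 2: Information per Evaluation.** Set $\mathrm{sign}(0)=1$. Given $x$, scan the coordinates in order of decreasing $|x_i|$, breaking ties by index. Stop at the first $i$ with $v_i=-\mathrm{sign}(x_i)$. This index attains the maximum in $H_v(x)$, and we set $s(x)=-\lambda ad\,v_ie_i$. If there is no such index, use any fixed subgradient.

Draw $v$ uniformly. Whenever a sample with $z=1$ is evaluated, reveal all the scanned signs to the algorithm. They determine the answer, and the unrevealed signs remain independent and uniform. Each newly revealed sign ends the scan with probability $1/2$. Let $Y$ be the total number of revealed signs, and let $T_1$ be the number of evaluations of samples with $z=1$. Then
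$$\mathbf EY\le2\,\mathbf ET_1,\qquad Y\le d\cdot\mathbf 1\{T_1\ge1\}.$$

**Part 3: Counting.** If $\|\hat x-x^*\|\le2\rho$, then $\mathrm{sign}(\hat x_i)\ne v_i$ for at most $4\rho^2/a^2=d/16$ indices. The expected number of wrong signs is therefore at most $d/16+d/4$. It is also at least $(d-\mathbf EY)/2$. Hence $\mathbf EY\ge3d/8$, and so
$$\mathbf ET_1\ge3d/16,\qquad\mathbf P(T_1\ge1)\ge3/8.$$
Let $n_{\rm all}$ be the number of distinct samples evaluated, and let $n_1$ be the number of those with $z=1$. Each new sample is independent of the past, so $\mathbf En_1=\pi\,\mathbf En_{\rm all}$. Also $n_1\ge\mathbf 1\{T_1\ge1\}$ and $n_1\ge T_1/m$. Therefore
$$\mathbf En_{\rm all}\ge\frac{\sigma^2}{100\lambda^2\rho^2}\max\Big\{\frac38,\frac{3d}{16m}\Big\}.$$
The number of evaluations is at least $\max\{T_1,n_{\rm all}\}$. This proves the bound on average over $v$, and hence for some $v$. ∎

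## D Proofs for Section 5

### D.1 Proof of Lemma 5.1

Fix $(p,w)\in\mathcal A$ with $\|w\|\le\epsilon$. In Case 3, take $N(x;z)=-\xi(x;z)\cdot(x-p)$ and argue as for (2).

In Cases 1 and 2, it suffices to find a random vector $v$ of variance at most $\sigma^2$ such that, almost surely and for all $x\in\mathcal K$,
$$(g(x;z)-v(z))\cdot(x-p)\ge0\qquad\text{and}\qquad(\mathbf Ev-w)\cdot(x-p)\ge0.\tag{13}$$
Adding these inequalities gives (6) with $N(x;z)=-(v(z)-\mathbf Ev)\cdot(x-p)$.

**Case 1.** Take $v(z)=g(p;z)$. The first inequality is monotonicity. For the second, apply the definition of $\mathcal A$ at $p+t(x-p)$, divide by $t$, and let $t\downarrow0$. Here $\bar g$ is continuous by dominated convergence.

**Case 2.** For $\delta\ge0$, let $\mathcal W_\delta$ be the set of random vectors $v$ with $\|\mathbf Ev\|\le G$ and variance at most $\sigma^2$ that almost surely satisfy
$$(g(x';z)-v(z))\cdot(x'-p)\ge-2G(z)\delta,\qquad\forall x'\in\mathcal K.$$
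These sets are convex, bounded and closed in $L^2$, and hence weakly compact. They decrease to $\mathcal W_0$ as $\delta\downarrow0$.

Fix $x\in\mathcal K$, and let $x_j=p+(x-p)/j$. Monotonicity of the samples gives $g(x_j;\cdot)\in\mathcal W_{D/j}$. The definition of $\mathcal A$ gives $(\bar g(x_j)-w)\cdot(x-p)\ge0$. A weak cluster point $v$ of the sequence $g(x_j;\cdot)$ therefore lies in $\mathcal W_0$ and satisfies $(\mathbf Ev-w)\cdot(x-p)\ge0$.

The set $\{\mathbf Ev:v\in\mathcal W_0\}$ is convex and compact. By the minimax theorem, a single $v\in\mathcal W_0$ works for all $x\in\mathcal K$, which is (13). ∎

### D.2 Proof of Thm. 5.2

**Part 1: The Regularized Solutions.** The set $\mathcal A$ is monotone. Indeed, for $(p,w),(p',w')\in\mathcal A$, adding the two defining inequalities at $x=(p+p')/2$ gives $(w'-w)\cdot(p'-p)\ge0$.

The theorem of Debrunner and Flor (1964) states that if $\bar g$ is monotone on a compact convex set $\mathcal K$ and $\phi:\mathcal K\to\mathbb R^d$ is continuous, then $(p,\phi(p))\in\mathcal A$ for some $p$. Hence there are pairs $(p_j,w_j)\in\mathcal A$ with
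$$w_j=-\sum_{i\le j}\lambda_i(p_j-y_i).$$
They are unique because $\mathcal A$ is monotone. We have $\|w_0\|\le\lambda_0D=\epsilon/2$, and
$$(w_{j+1}-w_j)+\bar\lambda_{j+1}(p_{j+1}-p_j)=\lambda_{j+1}(y_{j+1}-p_j).$$
The two terms on the left have a nonnegative inner product. Therefore
$$\|w_{j+1}-w_j\|\le\lambda_{j+1}\|y_{j+1}-p_j\|.\tag{14}$$

**Part 2: Accuracy.** Call stage $j$ *valid* if $\|w_i\|\le\epsilon$ for all $i\le j$. Validity is determined before the stage begins. The field used in stage $j$ equals
$$g(x;z)-w_j+\bar\lambda_j(x-p_j).$$
In a valid stage, (6) shows that this field satisfies (1) with solution $p_j$ and parameter $\bar\lambda_j$. By Thm. 4.2,
$$\mathbf E\sum_{j\text{ valid}}\lambda_{j+1}\|y_{j+1}-p_j\|\le\sum_{j<J}\lambda_{j+1}\rho_j=\epsilon/20.$$
With probability at least $9/10$, the sum is at most $\epsilon/2$. On this event, (14) and induction show that every stage is valid. In particular, $p_{J-1}$ is $\epsilon$-stationary, and
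$$\|y_J-p_{J-1}\|\le\epsilon/(2\lambda_J)=2^{-J}D\le\rho.$$

**Part 3: Cost.** We have $\bar\lambda_j\rho_j\ge\epsilon/(40J)$ and $1\le D/\rho_j\le10J2^J$. The field of stage $j$ has magnitude bound $G+\bar\lambda_jD$. So its logarithm $\Lambda$ is $O(\mathcal L)$, and a valid stage has expected cost
$$O\big(d\mathcal L+(1+d\mathcal L/m)J^2\sigma^2/\epsilon^2\big).$$
There are $J=O(\mathcal L)$ stages. With probability at least $9/10$, the total cost of the valid stages is at most ten times the sum of these bounds. A union bound proves the first claim.

**Part 4: Lower Bound.** The family of App. C with $\lambda=\epsilon/\rho$ satisfies (6), and all of its $\epsilon$-stationary points lie within $\rho$ of $x^*$. An algorithm with the stated guarantee therefore satisfies $\mathbf P(\|\hat x-x^*\|\le2\rho)\ge4/5$, and Thm. 4.3 applies. ∎
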